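# Sharper Approximations for Generalized Deadlock Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized deadlock resolution problem we are given a weighted wait-for graph on $n$ nodes, with $n_a$ AND nodes and $n_o$ OR nodes. The task is to kill a cheapest set of nodes so that the others can finish. Jain, Hajiaghayi and Talwar gave approximation ratios $O(n_a\log n)$ and $O(n_o\log n_a\log\log n_a)$. We improve both. In deterministic polynomial time we obtain the ratio
$$O\big(\log n+n_a\sqrt{\log n_a\,\log\log n}\big)$$
and, for every fixed $\varepsilon>0$, the ratio
$$\varepsilon n_o+O(\log n_a\log\log n_a).$$
Assuming the Strongish Planted Clique Hypothesis, we also show that the linear dependence on $n_o$ in the second bound is necessary.

## 1 Introduction

Picture several cooks in one kitchen, each holding some equipment until a dish is done. One needs both the large pan and the whisk. Another needs a knife, and any knife will do. If everybody is waiting for somebody else, a dish has to be abandoned, and the kitchen would like to waste as little as possible.

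Transactions in a database face the same difficulty. Their requests are recorded in a wait-for graph, in which an AND node waits for all its children and an OR node waits for any one of them. The *generalized deadlock resolution* problem (GDR) asks for a minimum weight set of nodes to kill so that all the others can run.

Awerbuch and Micali [2] showed how to find an inclusion-wise minimal solution. The study of approximation algorithms is due to Jain, Hajiaghayi and Talwar [10]. They showed that GDR contains set cover, already with one AND node, and that it contains directed Steiner tree. Without OR nodes it is the directed feedback vertex set problem, which has an $O(\log n\log\log n)$-approximation [8, 12]. Their main algorithmic result consists of an $O(n_o\log n_a\log\log n_a)$-approximation and an $O(n_a\log n)$-approximation. Each algorithm releases one node of the scarce type at a time, and pays a full approximation factor for each. We know of no later improvement of either bound.

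GDR also contains the minimum monotone satisfying assignment problem: give the gates of a circuit large weight and let every input wait for the output. That problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ [6], and is hard within a polynomial factor under a planted dense subgraph conjecture [3]. Algorithms are known for circuits of bounded depth [4], and for depth three with a small optimum [9]. They do not apply to general wait-for graphs.

### 1.1 Our Results

Both algorithms are deterministic and allow arbitrary nonnegative weights.

| | Ratio in [10] | Ratio here |
|---|---|---|
| Few AND nodes (Theorem 3) | $O(n_a\log n)$ | $O(\log n+n_a\sqrt{\log n_a\log\log n})$ |
| Few OR nodes (Theorem 2) | $O(n_o\log n_a\log\log n_a)$ | $\varepsilon n_o+O(\log n_a\log\log n_a)$, for any fixed $\varepsilon>0$ |

The first row is our main result. It lowers the charge per AND node from $\log n$ to $O(\sqrt{\log n\log\log n})$ for every value of $n_a$.

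Simply guessing several nodes at a time does not achieve this. Naming an AND node takes $\log n_a$ bits, so when $n_a=n^{\Omega(1)}$ only constantly many can be guessed in polynomial time. We show instead that, once no greedy move is profitable, the next nodes of an optimum schedule form few connected components in a computable graph of polylogarithmic degree. Most of them can then be named with $O(\log\log n)$ bits each. A guess made in this way may omit nodes on which it depends, and we recover those from the dual of a covering LP.

The second row turns a product into a sum. Up to an additive constant, its second term is the ratio of any algorithm for directed feedback vertex set, which is the case $n_o=0$. For the first term, Theorem 1 shows under the Strongish Planted Clique Hypothesis that $\varepsilon$ cannot be replaced by $1/h(n_o)$ for any computable, nondecreasing, unbounded $h$. This remains true if an additive polylogarithmic term is allowed.

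## 2 Problem Definition and Preliminary Results

An instance is a digraph $G=(V,E)$ without loops or multiple edges, a partition of $V$ into AND nodes $V_a$ and OR nodes $V_o$, and rational weights $w_v\ge0$. The *children* of a node are its outneighbors.

Given a set $X$ of killed nodes, the *finished* nodes form the smallest set that contains $X$, every AND node whose children are all finished, and every OR node with a finished child. We call $X$ a *solution* if all nodes are finished. Equivalently, $X$ has a *schedule*: an order of $V$ in which each surviving AND node follows all its children and each surviving OR node follows at least one. (A childless OR node that is not meant to be waiting can be given weight zero.)

We write $X^*$ for an optimum solution and $\mathrm{OPT}$ for its weight. The symbol $\log$ denotes the base two logarithm. Inside $O(\cdot)$, logarithms are taken to be at least one.

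### 2.1 Clauses

We use a reformulation that extends the hitting set instances of [10, Section 4.3]. Each edge $(a,c)$ with $a\in V_a$ gives a *clause* $\gamma=(a,S_\gamma,T_\gamma)$ with *owner* $a$, as follows.

- If $c$ is an AND node, then $S_\gamma=\{a\}$ and $T_\gamma=\{c\}$.
- If $c$ is an OR node, let $O$ be the set of nodes reachable from $c$ by paths consisting of OR nodes, including $c$. Then $S_\gamma=O\cup\{a\}$, and $T_\gamma$ is the set of AND children of nodes of $O$.

A set $X$ *hits* $\gamma$ if it meets $S_\gamma$. An order of $V_a$ is *valid* for $X$ if, for every clause $\gamma$ not hit by $X$, some node of $T_\gamma$ strictly precedes the owner.

Let $X_0$ contain a cheapest node from each sink strongly connected component of $G$ that consists only of OR nodes.

**Proposition 1.** *We have $w(X_0)\le\mathrm{OPT}$. Every solution has a valid order. Conversely, if $X$ has a valid order, then $X\cup X_0$ is a solution.*

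*Proof.* In any schedule, the first node of a sink component of OR nodes must be killed. This proves the first claim.

Next take a schedule of a solution, and consider the clause $\gamma$ of an edge $(a,c)$ with $a$ not killed. Then $c$ precedes $a$. Start at $c$, and move to an earlier child as long as the current node is a surviving OR node. The walk ends at a killed node of $S_\gamma$ or at a node of $T_\gamma$ preceding $a$. So the schedule induces a valid order.

For the converse, use induction along the valid order. If $a\notin X$, every child of $a$ has a path to a killed node or to an earlier AND node, with all other nodes of the path being OR nodes. Thus every child finishes, and so does $a$. Finally, every OR node has such a path to $V_a\cup X_0$, so it finishes too. ∎

We also use the standard analysis of the greedy algorithm.

**Proposition 2 (Chvátal [5]).** *Given $m\ge1$ nonempty subsets of $V$, one can find in polynomial time a set meeting all of them, of weight at most $1+\ln m$ times the value of the LP*
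$$\min\Big\{\sum_v w_vx_v:\ x\ge0,\ \sum_{v\in S}x_v\ge1\text{ for each given set }S\Big\}.$$

## 3 Hardness Results

This section is independent of the algorithms. The *Strongish Planted Clique Hypothesis* (SPCH) of Manurangsi, Rubinstein and Schramm [11] asserts that the following holds for some $\delta\in(0,1/2)$. No $N^{o(\log N)}$-time algorithm accepts $\mathcal G(N,1/2)$ with probability at most $1/3$ and, when a clique is planted on $\lceil N^\delta\rceil$ random vertices, accepts with probability at least $2/3$.

**Theorem 1.** *Assume SPCH. Let $h$ be a computable, nondecreasing, unbounded function with positive integer values, and let $c$ be a constant. No polynomial-time algorithm approximates GDR within $n_o/h(n_o)+(\log n)^c$, even if the AND nodes induce an acyclic graph.*

As in [11], the objects of the reduction are small cliques, and soundness rests on a union bound in the random graph.

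Let $\Gamma$ be a graph on $N$ vertices, with $N$ large, and put $\lambda=\log N$. For an integer $1\le r\le\log\lambda$, set
$$p=4\lceil\lambda/(4r)\rceil,\qquad k=\lceil2^{\lambda^{1/3}}\rceil,\qquad K=2^{10}r,\qquad M=24K.$$
Partition the vertices, independently of the edges, into $pM=O(\lambda)$ nearly equal color classes indexed by $[p]\times[M]$.

By the Chernoff bound, a random word in $[M]^p$ agrees with a fixed word in at least $6p/M=p/(4K)$ positions with probability at most $2^{-p/(4K)}<1/k$. Greedy search therefore finds $k$ words $f_1,\dots,f_k$ that pairwise agree in at most $p/(4K)$ positions.

A *$j$-clique* is a clique of $p$ vertices with colors $(i,f_j(i))$, $i\in[p]$. For $j\ne j'$, a $j$-clique and a $j'$-clique share at most $p/(4K)$ vertices.

**Lemma 1.** *Let $\beta=4p\log(kp+1)$. With probability $1-o(1)$, the graph $\Gamma\sim\mathcal G(N,1/2)$ has the following property. For every vertex set $W$ and any $k$ cliques in $W$ of size at most $p$, there is a graph $H$ on $W$ with at most $2\lambda|W|$ edges that contains all but at most $\beta$ edges of each of the cliques.*

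*Proof.* Start with no edges. While one of the cliques has more than $\beta$ edges outside $H$, add them all. Suppose the result has $e$ edges and $v$ nonisolated vertices. Then $v\le\min\{kp,|W|\}$, and $H$ is a subgraph of $\Gamma$ whose edges form a union of at most $e/\beta$ cliques of size at most $p$.

For given $v\le kp$ and $e$, the number of possible such unions is at most
$$N^v(v+1)^{pe/\beta}\le2^{\lambda v+e/4}.$$
Each is present with probability $2^{-e}$. So the probability that one with $e>2\lambda v$ is present is at most $\sum_{v\ge1}\sum_{e>2\lambda v}2^{-e/4}=O(N^{-1/2})$. ∎

**Lemma 2.** *Suppose $\Gamma$ has the property in Lemma 1, and $C_j$ is a $j$-clique for each $j\in[k]$. Then $|\bigcup_jC_j|\ge kp/(8K)$.*

*Proof.* For $u$ in the union, let $\mu(u)$ be the number of the cliques containing $u$, and call $\ell(u)=\lfloor\log\mu(u)\rfloor$ its level. Let $W_i$ be the set of vertices of level at least $i$. Then
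$$\sum_{i\ge0}2^i|W_i|\le2\sum_u\mu(u)=2kp.\tag{1}$$
Let $H_i$ be the graph given by Lemma 1 for $W_i$ and the cliques $C_j\cap W_i$. Call a pair $(u,j)$ with $u\in C_j$ *good* if, in $H_{\ell(u)}$, the vertex $u$ has at least $p/4$ neighbors in $C_j$.

Fix $j$, and consider the $p/2$ vertices of $C_j$ with smallest $\mu$. For each such $u$, the set $C_j\cap W_{\ell(u)}$ has at least $p/2$ other vertices. If $(u,j)$ is not good, then $u$ lies on more than $p/4$ edges of this set that are missing from $H_{\ell(u)}$. This happens for at most $8\beta/p$ vertices per level. Over all levels the number is at most
$$32\log(kp+1)(1+\log k)=O(\lambda^{2/3}),$$
which is below $p/4$ for large $N$. Hence there are at least $kp/4$ good pairs in total.

Call a vertex *rich* if it is in at least $K$ good pairs. By the bound on pairwise intersections, a rich vertex of level $i$ has degree in $H_i$ at least
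$$K\cdot\frac p4-\binom K2\frac p{4K}\ge\frac{Kp}8.$$
So level $i$ has at most $32\lambda|W_i|/(Kp)\le|W_i|/32$ rich vertices. Each is in fewer than $2^{i+1}$ pairs, so by (1) rich vertices account for at most $kp/8$ good pairs. At least $kp/8$ good pairs remain, and each other vertex is in fewer than $K$ of them. ∎

*Proof of Theorem 1.* Choose $r=r(N)\le\log\lambda$ tending to infinity slowly enough that $2^{29}r^2\le h(k)$ for large $N$. Such an $r$ can be computed by evaluating $h(1),h(2),\dots,h(k)$ for at most $N$ steps in total and using the last value obtained.

If some $j$ has no $j$-clique, reject. Otherwise build the following instance.

- An AND node, the root, has $k$ OR children $o_1,\dots,o_k$.
- The children of $o_j$ are AND nodes, one for each $j$-clique.
- Each vertex of $\Gamma$ is an AND node whose only child is the root.
- The children of a clique node are the vertices of that clique.

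Vertex nodes have weight $1$, and all other nodes have weight $kp$. The AND nodes induce an acyclic graph, $n_o=k$, and the construction takes time $N^{O(p)}=N^{o(\log N)}$.

A planted clique meets all color classes with probability $1-o(1)$. Kill one of its vertices of each color. Then every $o_j$ finishes, then the root, and then everything else. Thus $\mathrm{OPT}\le pM$.

In the other case, a solution of weight below $kp$ kills only vertex nodes. In its schedule the root is preceded by all vertices of some $j$-clique, for every $j$. These vertices precede their only child, so they are killed. By Lemmas 1 and 2, $\mathrm{OPT}\ge kp/(8K)$ with probability $1-o(1)$.

The gap is $k/(192K^2)>k/(2^{28}r^2)$. Since $\log n=O(\lambda^2)$, each of $k/h(k)$ and $(\log n)^c$ is at most $k/(2^{29}r^2)$ for large $N$. The assumed algorithm would therefore distinguish the two cases in time $N^{o(\log N)}$. ∎

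## 4 Approximation Algorithms

Section 4.1 recalls a cut subroutine, which Section 4.2 uses for the bound in terms of $n_o$. Section 4.3 proves the bound in terms of $n_a$. Running both algorithms gives the smaller of the two ratios.

### 4.1 Ordered Cut Algorithm

Let $D$ be a node-weighted digraph with node sets $A_1,\dots,A_h$ and $Z_1,\dots,Z_h$. An *ordered cut* is a node set that meets every path from $A_i$ to $Z_j$ for all $i\le j$. Endpoints may be cut, and a single node counts as a path.

This is a node version of the linear cut problem, for which Erbacher, Jaeger, Talele and Teutsch [7] gave a logarithmic approximation. We include a proof in the form we need.

**Lemma 3.** *A minimum weight ordered cut can be approximated within $1+\lfloor\log h\rfloor$ in polynomial time.*

*Proof.* Let $m=\lceil h/2\rceil$. Compute a minimum node cut $Y$ separating $\bigcup_{i\le m}A_i$ from $\bigcup_{j\ge m}Z_j$. Its weight is at most the optimum.

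In $D-Y$, let $D_1$ be induced by the nodes reachable from the first union, and $D_2$ by the nodes that can reach the second. These graphs are disjoint. A path that still has to be cut either has $i\le j<m$ and lies in $D_1$, or has $m<i\le j$ and lies in $D_2$.

Recurse on both. Each subproblem has at most $\lfloor h/2\rfloor$ indices, and by disjointness their optima sum to at most the original optimum. ∎

### 4.2 Few OR Nodes Algorithm

The algorithm of [10] pays for breaking cycles each time it releases an OR node. We break the cycles once, and then release the OR nodes in batches. Let $\alpha(m)$ be the ratio of a polynomial-time algorithm for weighted directed feedback vertex set on $m$ nodes. By [8, 12] we may take $\alpha(m)=O(\log m\log\log m)$.

**Theorem 2.** *For every integer $t\ge1$, GDR can be approximated within*
$$\alpha(n_a)+\lceil n_o/t\rceil\,(1+\lfloor\log t\rfloor)$$
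*in time $n^{2t}$ times a polynomial in the input length. The first term can be dropped if the AND nodes induce an acyclic graph. In particular, for every fixed $\varepsilon\in(0,1/2]$, the ratio $\alpha(n_a)+\varepsilon n_o+O(\log(1/\varepsilon))$ is achievable in polynomial time.*

*Proof.* Every solution meets every cycle of $G[V_a]$. So we begin by killing a feedback vertex set of $G[V_a]$ of weight at most $\alpha(n_a)\mathrm{OPT}$, or nothing if this graph is acyclic.

We then work in rounds. Let $R$ be the set of unfinished OR nodes, and let $D$ be the acyclic graph induced by the unfinished AND nodes. If $R$ is empty, all nodes are finished and we stop. Otherwise put $h=\min\{t,|R|\}$.

A *plan* is a sequence of distinct nodes $u_1,\dots,u_h\in R$, with one of the following instructions for each $u_i$:

1. kill $u_i$;
2. wait for a child $u_j$ with $j<i$;
3. wait for a child $v_i$ in $D$.

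Let $A_i=\{v_i\}$ in the third case and $A_i=\emptyset$ otherwise. Let $Z_i$ be the set of nodes of $D$ with a child in $R\setminus\{u_1,\dots,u_{i-1}\}$. Since $Z_1\supseteq\dots\supseteq Z_h$, an ordered cut is exactly a set that meets all paths in $D$ from $A_i$ to $Z_i$, for each $i$.

For each of the at most $n^{2t}$ plans, compute an ordered cut $Y$ by Lemma 3. The price of the plan is $w(Y)$ plus the weight of the nodes with instruction 1. Choose a plan of least price, and kill those nodes together with $Y$.

*All of $u_1,\dots,u_h$ finish.* Use induction on $i$. Only instruction 3 with $v_i\notin Y$ needs an argument. Let $W$ be the set of nodes reachable from $v_i$ in $D-Y$. It avoids $Z_i$. So any child outside $W$ of a node in $W$ was finished before the round, or lies in $Y$, or is one of $u_1,\dots,u_{i-1}$. The nodes of $W$ therefore finish in reverse topological order, and then $u_i$ finishes.

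*Some plan has low price.* Let $u_1,\dots,u_h$ be the first nodes of $R$ in a schedule for $X^*$. Give $u_i$ instruction 1 if $u_i\in X^*$. Otherwise let it wait for a child that precedes it in the schedule. That child is currently unfinished, because $u_i$ is. So it lies in $D$ or is an earlier $u_j$, and we have a plan.

The set $X^*\cap V(D)$ is an ordered cut for this plan. Indeed, along a path in $D-X^*$ each node is preceded in the schedule by all its children. Such a path from $v_i$ to $Z_i$ would give a node of $R\setminus\{u_1,\dots,u_{i-1}\}$ strictly before $u_i$, which is impossible. The nodes with instruction 1 lie in $X^*\setminus V(D)$, so the price is at most $(1+\lfloor\log t\rfloor)\mathrm{OPT}$.

There are at most $\lceil n_o/t\rceil$ rounds. For the last statement, take the least $t$ with $(1+\log t)/t\le\varepsilon$. ∎

### 4.3 Few AND Nodes Algorithm

Write $k=n_a$. We may assume $k\ge2$ and $n\ge2^{16}$, by adding isolated AND nodes or by exhaustive search, respectively. Let $\Delta$ be the maximum out-degree of an AND node, taken to be at least $1$. Set
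$$b=\lceil\log n\rceil,\qquad s=\Big\lceil\frac b{\log b}\Big\rceil,\qquad q=\min\Big\{s,\Big\lceil\frac b{\log k}\Big\rceil\Big\},\qquad\tau=\lfloor\sqrt{qs}\rfloor,$$
$$\Lambda=1+\ln(\min\{k,s\}\,\Delta).$$
Then $1\le\tau\le s$ and $\Lambda=O(b)$. Both $k^q$ and $b^s$ are polynomial in $n$. Thus we can afford to guess $q$ arbitrary AND nodes, and $s$ more nodes from lists of length $b^{O(1)}$. Our aim is to pay $O(\Lambda\cdot\mathrm{OPT})$ for every $\tau$ AND nodes.

If the nodes of weight zero form a solution, we return it. Otherwise one of the numbers $B=2^iw_v$, with $w_v>0$ and $0\le i\le b$, satisfies $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. For each such candidate $B$, we divide the weights by $B$ and run the algorithm below. We keep the best output. For the right guess, $1/2\le w(X^*)\le1$.

**The state.** The algorithm keeps a set $X$ of killed nodes, an ordered list $P$ of *settled* AND nodes, and a set $U$ of *marked* unsettled AND nodes. All three start empty. A node leaves $U$ only when it is settled.

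A clause $\gamma$ is *open* if its owner is unsettled, $S_\gamma\cap X=\emptyset$, and $T_\gamma\cap P=\emptyset$. A closed clause never reopens.

**Cheap sequences.** Let $F=(f_1,\dots,f_h)$ be a sequence of at most $s$ distinct unsettled AND nodes. Its *demand* is the set of open clauses $\gamma$ such that, for some $i$, the owner is $f_i$ and $T_\gamma\cap\{f_1,\dots,f_{i-1}\}=\emptyset$. Let $\mathrm{lp}(F)$ be the value of the LP in Proposition 2 for the sets $S_\gamma$ of the demand.

Call $F$ *cheap* if $\mathrm{lp}(F)\le2$. To *buy* a cheap sequence, add to $X$ the set given by Proposition 2 (nothing if the demand is empty), and append $F$ to $P$. This costs at most $2\Lambda$. It preserves the following invariant:

> (I) Every clause $\gamma$ with a settled owner is hit by $X$, or has a node of $T_\gamma$ before its owner in $P$.

Each marked node stores a cheap sequence containing it, called its *certificate*. Nodes are deleted from certificates when they are settled. The demand of a certificate can only shrink over time, so the certificate stays cheap.

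**Weights on clauses.** If $a$ currently owns $m_a\ge1$ open clauses, each of them receives weight $z_\gamma=1/m_a$. All sums involving $z_\gamma$ range over open clauses.

To keep the sets $T_\gamma\cap U$ small, we use an exponential potential of the kind familiar from online set cover [1]:
$$\Phi=\sum_{\gamma\text{ open}}(1+1/\tau)^{|T_\gamma\cap U|}.$$
Let $\Phi_u$ be the part of this sum coming from clauses with $u\in T_\gamma$. Put $\theta=b\tau/k$.

**The algorithm.** Repeatedly perform the first applicable step. Steps 5 and 6 use a family $\mathcal R$ of sequences, defined below and recomputed in each iteration.

1. If at most $s$ AND nodes are unsettled, try all their orders. Buy a cheap one, output $X\cup X_0$, and stop. If none is cheap, fail.
2. If an unsettled AND node owns no open clause, append it to $P$.
3. If a node $v$ has $\sum_{\gamma:\,v\in S_\gamma}z_\gamma>\tau w_v$, add $v$ to $X$.
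4. If a marked node $u$ has $\sum_{\gamma:\,u\in T_\gamma}z_\gamma>\tau\Lambda$, buy its certificate.
5. If $\mathcal R$ contains a cheap sequence of at least $\tau/2$ nodes, buy it.
6. Suppose $\mathcal R$ contains a cheap sequence $F$ with an unmarked node $u$. If $\Phi_u>\theta\Phi$, buy $F$. Otherwise mark $u$, with certificate $F$.

If no step applies, the run fails. Each of Steps 2–6 kills, settles or marks a new node, so there are $O(n)$ iterations.

**The family $\mathcal R$.** Suppose Steps 1–4 do not apply. For distinct $a,u\in U$, let $z(a,u)$ be the total weight of the open clauses $\gamma$ with owner $a$ and $u\in T_\gamma$. The *link graph* is the undirected graph on $U$ that joins $a$ and $u$ whenever $z(a,u)\ge1/(2s)$ or $z(u,a)\ge1/(2s)$.

The *seeds* are the following sequences:

- every sequence consisting of one unsettled AND node;
- every ordering of a nonempty set of at most $s$ marked nodes that induces at most $q$ components in the link graph.

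For a sequence $F$ that is not cheap, compute an optimum dual solution $y$ of its LP. Thus $y\ge0$ is indexed by the demand of $F$, and
$$\sum_{\gamma:\,v\in S_\gamma}y_\gamma\le w_v\quad(v\in V),\qquad\sum_\gamma y_\gamma=\mathrm{lp}(F)>2.\tag{2}$$
A node $u\in U\setminus F$ is a *candidate* for $F$ if
$$\sum_{\gamma:\,u\in T_\gamma}y_\gamma\ge\frac{\mathrm{lp}(F)}{2s}.$$
If $|F|<s$, an *extension* of $F$ is obtained by inserting a candidate at any position. The family $\mathcal R$ consists of the seeds and everything obtained from them by repeated extension.

We first show that the search is small.

**Lemma 4.** *At all times, every open clause has $|T_\gamma\cap U|\le d$, where $d=6\tau b$. Step 6 makes at most $1+3k/\tau$ purchases.*

*Proof.* Initially $\Phi\le n^2\le e^{2b}$. Only marking can increase $\Phi$. Marking $u$ adds $\Phi_u/\tau\le(b/k)\Phi$, and at most k nodes are ever marked. So all markings together multiply $\Phi$ by at most $e^b$, and $\Phi\le e^{3b}$ throughout. Since $\ln(1+1/\tau)\ge1/(2\tau)$, the first claim follows.

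A purchase in Step 6 settles $u$ and closes every clause counted in $\Phi_u$. It therefore multiplies $\Phi$ by at most $1-\theta\le e^{-\theta}$. Just before the $j$th such purchase some clause is open, so
$$1\le\Phi\le e^{3b-\theta(j-1)}.$$
Hence $j\le1+3b/\theta=1+3k/\tau$. ∎

**Lemma 5.** *Whenever Steps 1–4 do not apply, $\mathcal R$ can be listed in polynomial time.*

*Proof.* By Lemma 4, $\sum_{u\in U}z(a,u)\le d$ for each $a\in U$. Since Step 4 does not apply, $\sum_{a\in U}z(a,u)\le\tau\Lambda$ for each $u\in U$. The link graph thus has maximum degree at most $2s(d+\tau\Lambda)=b^{O(1)}$.

To describe a seed of the second kind, name one node in each component, then repeatedly name a neighbor of a node already named, and finally give the order. So there are at most $(k+1)^qb^{O(s)}$ seeds.

For a sequence $F$ that is not cheap, Lemma 4 gives
$$\sum_{u\in U}\ \sum_{\gamma:\,u\in T_\gamma}y_\gamma\le d\cdot\mathrm{lp}(F).$$
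So $F$ has at most $2sd$ candidates and at most $2s^2d$ extensions. A chain of extensions has length less than $s$. The search therefore visits $(k+1)^qb^{O(s)}=n^{O(1)}$ sequences, and solves one LP of polynomial size for each. ∎

The next lemma says that this small search suffices.

**Lemma 6.** *If $w(X^*)\le1$, the run does not fail.*

*Proof.* Fix an order that is valid for $X^*$, using Proposition 1. In this proof, "earlier" refers to that order. Let $A^*$ consist of the first $s$ unsettled AND nodes, or all of them if fewer remain. For an open clause, $T_\gamma$ has no settled node. Validity therefore gives:

> (∗) If $\gamma$ is open, has its owner in $A^*$, and is not hit by $X^*$, then $T_\gamma$ contains a node of $A^*$ earlier than the owner.

In Step 1, list $A^*$ in the fixed order. By (∗), $X^*$ hits the whole demand of this sequence, so the sequence is cheap.

Now suppose that Steps 1–4 do not apply. Then $|A^*|=s$. We show that Step 5 or Step 6 applies. Call a nonempty sequence *faithful* if it lists a subset of $A^*$ in the fixed order.

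*Claim. Let $F\in\mathcal R$ be faithful, and suppose all nodes of $A^*$ earlier than its last node are marked. Then $\mathcal R$ contains a cheap sequence that includes all nodes of $F$.*

Suppose $F$ is not cheap, and let $y$ be its dual solution. By (2), the clauses hit by $X^*$ have total $y$-weight at most $w(X^*)\le1$. The other clauses of the demand thus have weight more than $\mathrm{lp}(F)/2$.

For each of these clauses, (∗) gives a node of $T_\gamma\cap A^*$ earlier than the owner. This node is marked. It is not in $F$, because $F$ is faithful and the clause is in the demand. In particular $|F|<s$. There are at most $s$ such nodes, so by averaging one of them is a candidate.

Inserting it at its proper position gives a longer faithful sequence in $\mathcal R$ with the same last node. Repeating this must end at a cheap sequence, which proves the claim.

If $A^*$ has an unmarked node, apply the claim to the seed consisting of the earliest one. We get a cheap sequence with an unmarked node, so Step 5 or Step 6 applies.

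It remains to treat the case $A^*\subseteq U$. Since Step 2 does not apply, the open clauses of each $a\in A^*$ have total $z$-weight $1$. Call $a$ a *source* if at least half of this weight is on clauses hit by $X^*$. Since Step 3 does not apply,
$$\sum_{\gamma\text{ hit by }X^*}z_\gamma\le\sum_{v\in X^*}\ \sum_{\gamma:\,v\in S_\gamma}z_\gamma\le\tau\,w(X^*)\le\tau.$$
So there are at most $2\tau$ sources.

If $a\in A^*$ is not a source, then (∗) and averaging give an earlier $u\in A^*$ with $z(a,u)\ge1/(2s)$. Hence, in the subgraph of the link graph induced by $A^*$, the earliest node of each component is a source. This subgraph therefore has at most $2\tau$ components.

Take its $q$ largest components, or all of them if there are fewer. Together they contain at least
$$\min\{s,\ qs/(2\tau)\}\ge\tau/2$$
nodes. Listed in the fixed order, these nodes form a faithful seed. By the claim, Step 5 applies. ∎

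It remains to add up the costs.

**Theorem 3.** *The above algorithm is deterministic, runs in polynomial time, and approximates GDR within*
$$O\big(\log n+n_a\sqrt{\log n_a\,\log\log n}\big).$$
*More precisely, its ratio is at most $2+8\Lambda+24\Lambda k/\tau$, and at most $2+4\Lambda$ if $k\le s$.*

*Proof.* The running time follows from Lemma 5, which holds for every guess $B$, and from $s!=n^{O(1)}$. By (I), the final list $P$ is valid for $X$. So every output is a solution, by Proposition 1. Consider the run with the right guess, which succeeds by Lemma 6.

Let
$$\Psi=\sum_{a\in V_a}\ \sum_{j=1}^{m_a}\frac1j,$$
where $m_a$ is the number of open clauses owned by $a$. This quantity is nonnegative, starts at no more than $k\Lambda$, and never increases. Closing a set of clauses lowers it by at least their total $z$-weight.

Step 3 therefore lowers $\Psi$ by at least $\tau$ times its cost. Step 4 costs at most $2\Lambda$ and lowers $\Psi$ by at least $\tau\Lambda$. So Steps 3 and 4 together cost at most $2k\Lambda/\tau$.

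The other costs are as follows.

- Step 1 costs at most $2\Lambda$, and $w(X_0)\le1$.
- Step 2 is free.
- Step 5 occurs at most $2k/\tau$ times, and so costs at most $4k\Lambda/\tau$.
- Step 6 costs at most $2\Lambda(1+3k/\tau)$, by Lemma 4.

The total is at most $1+4\Lambda+12k\Lambda/\tau$. If $k\le s$, only Step 1 runs and the total is at most $1+2\Lambda=O(\log n)$. Since $w(X^*)\ge1/2$, both explicit ratios follow.

Finally, suppose $k>s$. As $b\ge16$, we have $s\ge\sqrt b$, and so $\log k\ge\frac12\log b$. Hence $s\ge b/(2\log k)$, and then $q\ge b/(2\log k)$ as well. It follows that
$$\tau\ge\tfrac12\sqrt{qs}=\Omega\Big(\frac b{\sqrt{\log k\,\log b}}\Big).$$
With $\Lambda=O(b)$, the ratio is $O(b+k\sqrt{\log k\log b})$, as claimed. ∎

## 5 Discussion

Under SPCH, Theorems 1 and 2 determine the dependence on the number of OR nodes. Every positive constant coefficient of $n_o$ is attainable in polynomial time, and a vanishing coefficient, in the sense of Theorem 1, is not.

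For AND nodes, the additive $\log n$ term is needed because GDR with one AND node contains set cover [10]. We have no matching lower bound for the other term, and we leave open whether $O(\log n+n_a)$ is attainable. The square root comes from one place in Lemma 6: the next $s$ nodes of the optimum may form about $\tau$ components, of which we can guess only $q$.
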